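# How noisyCUR should spend its budget: exact error and optimal allocation in two-cost matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisyCUR algorithm completes a matrix by ridge regression of a few accurately observed rows on a few cheap, noisy columns. Its existing guarantee, however, is best when the ridge parameter is zero. This paper asks what the ridge contributes. We compute the error of noisyCUR up to a factor $1+o(1)$ on bounded, approximately low-rank matrices, with no assumption on coherence or conditioning. The answer depends on the matrix only through its singular values. With the ridge tuned, the error is asymptotically a convex function of the share of the budget spent on columns. This gives an asymptotic solution to the allocation problem left open by Hu, Gittens and Magdon-Ismail. For every limiting spectrum of infinite rank, it is asymptotically optimal to spend *half of the budget on each modality, whatever the prices and noise levels*. The same split is minimax for noisyCUR over matrices of rank $k$. There the error decays with the budget $B$ like $B^{-2/3}$, with an explicit constant, while without the ridge it cannot decay faster than $B^{-1/2}$.

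## 1 Introduction

Matrix completion is usually studied with one kind of observation, so that the only resource is the number of samples. Hu, Gittens and Magdon-Ismail [1] proposed a model with two kinds: whole columns, which are cheap and noisy, and single entries, which are expensive and accurate. Their noisyCUR algorithm buys $d$ columns and the entries of $s$ rows, and combines them in one ridge regression.

Two features of their experiments are unexplained. First, they find the ridge helpful, although their error bound only grows with the ridge parameter. Second, at a fixed budget the error traces a V as $d$ varies. They suggest that this curve may have a single minimum, and leave the optimal $d$ and $s$ as an open problem.

This paper shows that the two features are connected. The noise in the columns supplies about $d$ spurious regressors, and these fit the noise in the rows. The ridge suppresses this interaction, leaving an error proportional to $1/(ds)$. When this term and the ridge bias dominate, the error depends on the design only through the product $ds$. A linear budget constraint maximizes that product at an even split.

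We prove an asymptotically exact error formula that makes this argument precise, together with lower bounds that rule out every design outside the range of the formula. We also obtain a finite-budget guarantee for every bounded matrix.

Section 2 states the problem and reviews related work. Section 3 gives the main theorems and derives them from three structural lemmas, which are proved in the supplement. Section 4 evaluates the results on three families of matrices, and Section 5 concludes.

## 2 Problem Statement

### 2.1 Notation

The unknown matrix is $A\in[-1,1]^{m\times n}$. Let $\eta_1\ge\dots\ge\eta_m$ be the eigenvalues of $K=AA^T/(mn)$. Then $\tau_k=\sum_{i>k}\eta_i$ is the mean squared error of the best rank-$k$ approximation, and $\tau_0\le1$. For $\mu>0$ define
$$
b(\mu)=\sum_i\frac{\mu^2\eta_i}{(\eta_i+\mu)^2},\qquad D(\mu)=\sum_i\frac{\eta_i^2}{(\eta_i+\mu)^2},\qquad F(\mu)=\sum_i\frac{\mu\eta_i}{\eta_i+\mu}=b(\mu)+\mu D(\mu).
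$$
The functions $b$ and $F$ increase with $\mu$, and $D$ decreases.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\star$. Positive constants $c,C$ may change from line to line. They depend only on the noise levels and on the price ratio $\rho$ defined below. We write $f\sim g$ for $f=(1+o(1))g$, and $f\asymp g$ for equality up to bounded factors.

### 2.2 Problem formulation

A column costs $p_c$ and is observed with i.i.d. $\mathcal N(0,\sigma_c^2)$ noise. An entry costs $p_e$ and is observed with $\mathcal N(0,\sigma_e^2)$ noise, where $\sigma_e\le\sigma_c$. All noises are independent. It is convenient to measure the budget $B$ and the price of a column in rows:
$$
N=\frac{B}{np_e},\qquad \rho=\frac{p_c}{np_e}.
$$
A design with $d\ge1$ columns and $s\ge1$ rows is *feasible* if $\rho d+s\le N$. If $\bar A$ is the output of noisyCUR with ridge parameter $\lambda\ge0$, its error is
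$$
R=R(d,s,\lambda)=\frac{\mathbb E\|A-\bar A\|_F^2}{mn}.
$$
The goal is to compute $R$ and to minimize it over feasible designs and over $\lambda$. Throughout,
$$
t=\min(d,s),\qquad \mu=\frac{\lambda}{md}.
$$

### 2.3 Related Work

To our knowledge, the upper bound in [1] is the only previous analysis of noisyCUR. It requires an exactly low-rank, dense matrix, and its sample sizes grow with the coherence and condition number. Other methods that work from sampled rows and columns include the additive-error CUR algorithm of [2] and the completion algorithms of [3,4]. Their guarantees do not determine an optimal allocation.

The closest exact results concern ridge regression on random features. Maloney, Roberts and Sully [5] found a duality between features and samples in a Gaussian model, and concluded that their numbers should be scaled together. Defilippis, Loureiro and Misiakiewicz [6] proved a general deterministic equivalent for the risk. The form of our formula can be anticipated from theirs by treating noise as a flat tail of the spectrum. Their theorem, however, assumes unweighted sampling and concentration of quadratic forms in the singular vectors. Bounded matrices need not have this concentration, and noisyCUR samples rows with weights that depend on the noisy columns. Hirshberg [7] gives upper bounds for regularized regression on noisy low-rank covariates.

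The exchangeability step in Lemma 4 is taken from Mourtada and Rosasco [8]. We apply it to second-order terms, which is what yields exact constants.

## 3 The error of noisyCUR

> **Algorithm 1** (noisyCUR [1]). *Input:* $d$, $s$, $\lambda$.
>
> 1. Observe $\tilde C=A_J+E_c$. Here $A_J$ consists of $d$ columns drawn uniformly with replacement, and $E_c$ is the column noise.
> 2. Let $\ell_i$ be the $i$th diagonal entry of the projection $P$ onto the span of $\tilde C$. Set $p_i=\ell_i/(2\operatorname{tr}P)+1/(2m)$.
> 3. Draw $i_1,\dots,i_s$ independently from $p$. Let $S$ have columns $e_{i_l}/\sqrt{sp_{i_l}}$. Let row $l$ of $Y$ be a noisy observation of row $i_l$ of $A$, divided by $\sqrt{sp_{i_l}}$.
> 4. Return $\bar A=\tilde CX$, where $X$ minimizes $\|Y-S^T\tilde CX\|_F^2+\lambda\|X\|_F^2$.

The row noise is rescaled together with the row, as in the analysis in [1]. For $\lambda=0$ we take the minimum-norm solution. If $\tilde C=0$ we take $p$ uniform.

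Our main results concern a budget that grows but buys a vanishing fraction of the rows.

**Definition 1.** A sequence of problems is *admissible* if:

- $\rho>0$ and $\sigma_c\ge\sigma_e>0$ are fixed;
- $N\to\infty$, with $\log^2m=o(N)$ and $N=o(m)$;
- $\tau_k\to0$ for some sequence of positive integers $k=o(N)$.

**Theorem 1.** *In an admissible sequence, let $d,s\asymp N$, $\mu\le1$ and $\mu N\to\infty$. Then*
$$
R\sim\Psi(d,s,\mu):=b(\mu)+\Big(\frac{\sigma_c^2}{d}+\frac{\sigma_e^2}{s}\Big)D(\mu)+\frac{\sigma_c^4\sigma_e^2}{ds\,\mu^2}.
$$

The three terms are the ridge bias, the cost of estimating about $D(\mu)$ factors from each side, and the interaction of the two noises.

To optimize this formula, define
$$
\Phi(q)=\min_{0<\mu\le1}\Big[b(\mu)+\frac{\sigma_c^4\sigma_e^2}{q\mu^2}\Big].
$$
Spending a share $\theta$ of the budget on columns gives $d_\theta=\theta N/\rho$ and $s_\theta=(1-\theta)N$, rounded down when the algorithm is run. Their product is largest at $\theta=1/2$, where it equals $q_*=N^2/(4\rho)$. Let $\mu_*$ attain $\Phi(q_*)$, let $r_*=D(\mu_*)$, and put
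$$
V(\theta)=r_*\Big(\frac{\sigma_c^2}{d_\theta}+\frac{\sigma_e^2}{s_\theta}\Big)+\Phi(d_\theta s_\theta).
$$

**Theorem 2.** *Consider an admissible sequence with $\tau_0\ge1/N$.*

*(a) The function $V$ is strictly convex on $(0,1)$. Its minimizer $\theta_*$ lies between $1/2$ and $\theta_0=\sigma_c\sqrt\rho/(\sigma_c\sqrt\rho+\sigma_e)$.*

*(b) If $\theta$ stays in a compact subset of $(0,1)$, then $\inf_{\lambda\ge0}R(d_\theta,s_\theta,\lambda)\sim V(\theta)$. The value of $\mu$ that attains $\Phi(d_\theta s_\theta)$ achieves this error.*

*(c) The infimum of $R$ over all feasible designs and all $\lambda\ge0$ is $(1+o(1))V(\theta_*)$.*

The same analysis gives a bound at finite budgets that assumes nothing about the spectrum.

**Theorem 3.** *Let $0\le\sigma_e\le\sigma_c$, $\log m\le d\le m$ and $1/t\le\mu\le1$. For every $A\in[-1,1]^{m\times n}$,*
$$
R\le F(\mu)+\frac{C}{(\mu t)^2},
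$$
*where $C$ depends only on $\sigma_c$. In particular, for $1\le k\le t$ the choice $\mu=(kt^2)^{-1/3}$ gives*
$$
R\le\tau_k+C(k/t)^{2/3}.
$$

**Comparison with the earlier guarantee for noisyCUR.** For relative squared error $\delta$ at rank $r$, the theorem of [1] requires $d\gtrsim r/\delta^2$ and $s\gtrsim d\log d/\delta^2$. Its rate is therefore at best $(r/N)^{1/4}$, and it assigns a vanishing share of the budget to columns. On dense bounded matrices Theorem 3 improves the exponent to $2/3$, and Corollary 3 shows that this exponent is exact over bounded matrices. The optimal share $\theta_*$ stays away from both $0$ and $1$.

**Comparison with other methods.** The guarantee of [2] has excess squared error of order $\sqrt{k/d}$ for noiseless samples. Theorem 3 improves this exponent on dense bounded matrices, although the output of noisyCUR need not have rank $k$.

For $m\asymp n$, nuclear norm penalization on scattered entries has error $\tau_k+O(k\log m/N)$ [9]. Theorem 3 applies from $N\gtrsim k+\log m$ and gives the smaller bound while $N\ll k\log^3m$. For $k\log^3m\ll N\ll m$, Corollary 3 shows that noisyCUR is worse in the worst case. Thus the exponent $2/3$ is a property of the algorithm and not of the observation model.

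### 3.1 Proofs of Theorems 1–3

For $\lambda>0$ set
$$
Z=\tilde C/\sqrt\lambda,\qquad M=(I+ZZ^T)^{-1},\qquad T=I-M,\qquad \varepsilon=\frac1{\mu t}.
$$
If it saw every row exactly, the regression would return $TA$. The error of $TA$, and the factor by which row noise is amplified to first order, are
$$
L=\operatorname{tr}(KM^2),\qquad W=\frac1{sm}\sum_i\frac{\|Te_i\|^2}{p_i}.
$$
With $\kappa=\sigma_c^2/m$, we also need the deterministic quantities
$$
\Sigma_0=\mathbb EZZ^T=\frac{K+\kappa I}{\mu},\qquad M_0=(I+\Sigma_0)^{-1},\qquad T_0=I-M_0,
$$
$$
b_0=\operatorname{tr}(KM_0^2),\qquad \Gamma=\operatorname{tr}(KT_0M_0).
$$
Note that $\operatorname{tr}T_0\le C/\mu$. If $d\le m$, then $\kappa/\mu\le C\varepsilon$. For $\varepsilon\le1$, comparing eigenvalues then gives
$$
b_0=(1+O(\varepsilon))\,b(\mu),\qquad \Gamma=(1+O(\varepsilon))\,\mu D(\mu)+O(\varepsilon b(\mu)),\qquad b_0+\Gamma\le F(\mu). \tag{1}
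$$

Given $\tilde C$ and the sampled indices, the output is linear in $Y$. The error conditional on $\tilde C$ therefore splits as $R_1+R_2$, where $R_1$ is the error without row noise and $R_2$ is the contribution of that noise. Let $\mathcal G$ be the event that every row of $\tilde C$ has norm at most $(1+5\sigma_c)\sqrt d$.

The first structural result reduces $R_1$ and $R_2$ to $L$ and $W$.

**Lemma 1.** *Let $\varepsilon\le1$. On $\mathcal G$,*
$$
\big|\sqrt{R_1}-\sqrt L\big|\le C\sqrt{\varepsilon L},\qquad \big|\sqrt{R_2}-\sigma_e\sqrt W\big|\le C\sqrt{\varepsilon W+\varepsilon^3}, \tag{2}
$$
$$
R_1\le L+C\Big(\varepsilon\sqrt{\operatorname{tr}(KTM)}+W+\varepsilon\operatorname{tr}\big(K(M-M_0)^2\big)+\varepsilon^2\Big). \tag{3}
$$
*If $d\ge\log m$, then $\mathbb P(\mathcal G^c)\le e^{-4d}$. If also $\mu\le1$, then $\mathbb E[1_{\mathcal G^c}(R_1+R_2)]\le Ce^{-d}\varepsilon^2$.*

The second averages over the columns.

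**Lemma 2.** *If $\varepsilon\le1$ and $d\le m$, then*
$$
0\preceq\mathbb EM-M_0\preceq C\varepsilon T_0M_0,\qquad \mathbb E(M-M_0)^2\preceq C\varepsilon T_0M_0,\qquad b_0\le\mathbb EL\le b_0+C\varepsilon\Gamma. \tag{4}
$$
*Under the hypotheses of Theorem 1,*
$$
\mathbb EL\sim b(\mu)+\frac{\sigma_c^2D(\mu)}d,\qquad \mathbb EW=\frac{D(\mu)}s+\frac{\sigma_c^4}{ds\mu^2}+o(\Psi). \tag{5}
$$

The third covers small ridge parameters and lopsided designs.

**Lemma 3.** *Fix $\sigma_c\ge\sigma_e>0$, and let $m\to\infty$ with $d,s=o(m)$. There is a constant $c_0\in(0,1]$ such that, uniformly in $A$ and $\lambda\ge0$, for large $m$,*
$$
R\ge(1-o(1))F(c_0/t), \tag{6}
$$
$$
R\ge\frac{c}{ds\,(\mu+1/t)^2}. \tag{7}
$$

*Proof of Theorem 1.* Here $\varepsilon\to0$, and the last term of $\Psi$ is of order $\varepsilon^2$. By Lemma 1, the event $\mathcal G^c$ contributes $o(\varepsilon^2)$ to $R$. It also contributes $o(\varepsilon^2)$ to $\mathbb EL$ and $\mathbb EW$, because $L\le1$ and $W\le2d/s$.

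On $\mathcal G$, apply the triangle inequality in $L^2$ to (2), and use $\varepsilon^3=o(\Psi)$ and (5). This gives $R=\mathbb EL+\sigma_e^2\,\mathbb EW+o(\Psi)\sim\Psi$. ∎

*Proof of Theorem 2.* (a) Put $y=1/\mu$. The function $b=\sum_i\eta_i(1+\eta_iy)^{-2}$ is convex in $y$, and
$$
\frac{y^2}{\theta(1-\theta)}=\frac{y^2}\theta+\frac{y^2}{1-\theta}
$$
is jointly convex in $(y,\theta)$. Minimizing over $y\ge1$ preserves convexity, so $\Phi(d_\theta s_\theta)$ is convex in $\theta$, with a minimum at $1/2$. The other term of $V$ is strictly convex, with its minimum at $\theta_0$. This proves (a).

For (b) and (c), first take $\mu=(kN)^{-1/2}$ in the bound $b(\mu)\le\tau_k+k\mu/4$. This shows that $\Phi(q)\to0$ when $q\asymp N^2$. Hence $\mu_*N\to\infty$ and $r_*\le1/\mu_*=o(N)$, so $V\to0$ on compact subsets of $(0,1)$.

Now consider any sequence of feasible designs and ridge parameters. By passing to subsequences, we may treat the following cases separately.

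*Case 1: $t\asymp N$, $\mu\le1$ and $\mu N\to\infty$.* For $\nu<\nu'$,
$$
0\le D(\nu)-D(\nu')\le2\sum_i\frac{\eta_i\nu'}{(\eta_i+\nu)(\eta_i+\nu')}\le\frac{2b(\nu')}\nu .
$$
Thus $|D(\mu)-r_*|/N=o(b(\mu)+b(\mu_*))$. This is $o(\Psi)$, because $ds\le q_*$ implies $b(\mu_*)\le\Phi(q_*)\le\Psi$. Theorem 1 becomes
$$
R\sim\Psi(d,s,\mu)\sim r_*\Big(\frac{\sigma_c^2}d+\frac{\sigma_e^2}s\Big)+b(\mu)+\frac{\sigma_c^4\sigma_e^2}{ds\mu^2}. \tag{8}
$$
The right side is at least $V(\rho d/N)$. For the design and the value of $\mu$ in (b), it is asymptotic to $V(\theta)$. That value satisfies $\mu N\to\infty$, since $\Phi\to0$. Rounding is harmless because $\Phi(q)\le\Phi(q')\le(q/q')\Phi(q)$ for $q'\le q$. This gives the upper bounds in (b) and (c), and the lower bounds in this case.

*Case 2: $t\asymp N$, and either $\mu N$ is bounded or $\mu>1$.* If $\mu N$ is bounded, (7) keeps $R$ away from zero. For large $\mu$, note that (1), (2) and (4) give, for any feasible design,
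$$
R\ge(1-o(1))\,b(\mu)-m^{-4}\qquad\text{if }\mu t\to\infty\text{ and }d\ge\log m. \tag{9}
$$
Since $b(1)\ge\tau_0/4\ge1/(4N)$ and $D(1)\le b(1)$, we have $\Psi(d,s,1)\sim b(1)$. By (9), taking $\mu>1$ is asymptotically no better than taking $\mu=1$. This completes (b).

*Case 3: $t=o(N)$.* Here $ds=o(N^2)$. Put $\nu_0=c_0/t$, so that $\nu_0N\to\infty$. By (6),
$$
R\ge(1-o(1))F(\nu_0),\qquad\text{and}\qquad F(\nu_0)\ge\frac{\nu_0\tau_0}{\nu_0+\tau_0}\ge\frac1{2N}.
$$
For every $\nu\ge\nu_0$ it follows that $D(\nu)/N\le F(\nu_0)/(N\nu_0)=o(R)$. We claim that some $\nu\in[\nu_0,1]$ also satisfies
$$
b(\nu)\le(1+o(1))R,\qquad (N\nu)^{-2}=o(R).
$$

- If $\mu t$ is bounded, take $\nu=\nu_0$. The first claim follows from $b\le F$, and the second from (7).
- If $d<\log m$, take $\nu=\nu_0$ again. Now $(N\nu)^{-2}\le C\log^2m/N^2=o(1/N)$.
- If $\mu t\to\infty$ and $d\ge\log m$, take $\nu=\min(\mu,1)$. The first claim follows from (9). The second follows from (7) if $\mu\le1$, and from $R\ge c/N$ otherwise.

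Hence $\Psi(d_{1/2},s_{1/2},\nu)\le(1+o(1))R$. Applying (8) to the even split gives $R\ge(1-o(1))V(1/2)$, which completes (c). ∎

*Proof of Theorem 3.* By (4),
$$
\mathbb E\operatorname{tr}\big(K(M-M_0)^2\big)\le C\varepsilon\Gamma,\qquad \mathbb E\operatorname{tr}(KTM)=\mathbb E\operatorname{tr}(KM)-\mathbb EL\le C\Gamma .
$$
Next, $p_i\ge1/(2m)$ and $\operatorname{tr}T_0^2=(\Gamma+\kappa\operatorname{tr}(T_0M_0))/\mu$. Using (4) again,
$$
\mathbb EW\le\frac2s\,\mathbb E\|T\|_F^2\le\frac Cs\big(\operatorname{tr}T_0^2+\varepsilon\operatorname{tr}T_0\big)\le C(\varepsilon\Gamma+\varepsilon^2).
$$
Insert these bounds in Lemma 1. Since $\Gamma\le1$,
$$
R\le b_0+C\varepsilon\sqrt\Gamma+C\varepsilon^2\le b_0+\Gamma+C'\varepsilon^2\le F(\mu)+C'\varepsilon^2 .
$$
The second claim follows from $F(\mu)\le\tau_k+k\mu$. ∎

## 4 Evaluation on Three Families of Matrices

In this section the prices, noise levels and dimensions satisfy the first two conditions of Definition 1.

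### 4.1 Well-conditioned matrices of fixed rank

This family contains the bounded, dense, well-conditioned matrices of fixed rank considered in [1].

**Corollary 1.** *Suppose that $A$ has fixed rank $r\ge1$ and that $\eta_r$ is bounded away from zero. Uniformly on compact subsets of $(0,1)$,*
$$
\inf_\lambda R(d_\theta,s_\theta,\lambda)\sim\frac1N\left[\frac{r\rho\sigma_c^2}{\theta}+\frac{r\sigma_e^2}{1-\theta}+2\sigma_c^2\sigma_e\sqrt{\frac{\rho\sum_{i\le r}\eta_i^{-1}}{\theta(1-\theta)}}\right].
$$

*Proof.* Since $\Phi\to0$, the minimizing $\mu$ tends to zero. For such $\mu$ we have $D(\mu)\to r$ and $b(\mu)\sim\mu^2\sum_{i\le r}\eta_i^{-1}$. Minimize over $\mu$ and apply Theorem 2. ∎

### 4.2 Spectra of infinite rank

**Corollary 2.** *Suppose that $(\eta_i)$ converges in $\ell_1$ to a sequence $(\eta_i^\infty)$ with infinitely many nonzero terms. Then the even split is asymptotically optimal:*
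$$
\inf_\lambda R(d_{1/2},s_{1/2},\lambda)\;\sim\;\Phi(q_*)\;\sim\;\inf_{\text{feasible }(d,s),\ \lambda\ge0}R(d,s,\lambda).
$$

The hypothesis holds, for example, if $a_{ij}=\phi(i/m,j/n)$ for a continuous kernel $\phi:[0,1]^2\to[-1,1]$ of infinite rank and $n\to\infty$. Its singular values may decay arbitrarily fast.

*Proof.* For fixed $j$ we have $b(\mu)\ge\frac14\min(\eta_j,\mu^2/\eta_j)$. Therefore $\liminf N\Phi(q_*)\ge c/\sqrt{\eta_j^\infty}$. Letting $j\to\infty$ shows that $N\Phi(q_*)\to\infty$.

Choose $k\to\infty$ with $k=o(N\Phi(q_*))$. Then $k=o(N)$ and $\tau_k\to0$, so Theorem 2 applies. By Cauchy–Schwarz,
$$
\mu D(\mu)\le F(\mu)\le k\mu+\sqrt{\tau_k\,b(\mu)}.
$$
At $\mu=\mu_*$ this gives $r_*/N\le k/N+C\sqrt{\tau_k}\,\Phi(q_*)=o(\Phi(q_*))$. Thus $V(1/2)\sim\Phi(q_*)$, while $V(\theta)\ge\Phi(q_*)$ for every $\theta$. ∎

### 4.3 The worst matrix of rank $k$

**Corollary 3.** *Let $1\le k\le n$ and $k=o(N)$. Let $A$ range over the matrices in $[-1,1]^{m\times n}$ of rank at most $k$.*

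*(a) For fixed $\theta\in(0,1)$, both $\inf_\lambda\sup_AR$ and $\sup_A\inf_\lambda R$ are asymptotic to*
$$
\frac34\left(\frac{k^2\sigma_c^4\sigma_e^2\;p_c\,np_e}{\theta(1-\theta)\,B^2}\right)^{1/3}.
$$
*This error is achieved by $\bar\mu=2\big(\sigma_c^4\sigma_e^2/(k\,d_\theta s_\theta)\big)^{1/3}$.*

*(b) If the infimum also runs over all feasible designs, both quantities are asymptotic to the same expression with $\theta=1/2$.*

*(c) For $\lambda=0$, there is a matrix $A$ on which every feasible design has $R\ge c\sqrt{k/N}$.*

*Proof.* For every such $A$ we have $b(\mu)\le k\mu/4$ and $D(\mu)\le k$. Also $\bar\mu\to0$ and $\bar\mu N\to\infty$. Theorem 1 applies to any sequence of these matrices, so $\sup_AR\le(\frac38+o(1))k\bar\mu$. This is the displayed value.

For any $\eta\le1/(8k)$, the class contains a matrix with $\eta_1=\dots=\eta_k=\eta$. To construct it, take the orthogonal $k\times k$ discrete cosine matrix, whose entries have magnitude at most $\sqrt{2/k}$. Replace each entry by a constant $\lfloor m/k\rfloor\times\lfloor n/k\rfloor$ block, pad with zeros, and rescale. The resulting entries have magnitude at most $\sqrt{8k\eta}$.

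Take $\eta=\bar\mu$ and write $y=\bar\mu/\mu$. Then
$$
\Phi(d_\theta s_\theta)=k\bar\mu\,\min_{y\ge\bar\mu}\Big[\frac1{(1+y)^2}+\frac{y^2}8\Big]=\frac38k\bar\mu,
$$
since the convex function in brackets is stationary at $y=1$. Theorem 2 gives the lower bounds in (a) and (b).

For (c), take $\eta=(kN)^{-1/2}$. If $t\le\sqrt{kN}$, then (6) gives $R\ge ck\eta$. Otherwise (7) gives $R\ge ct^2/(ds)\ge c't/N$. Both bounds are at least a constant times $\sqrt{k/N}$. ∎

### 4.4 Observations

The optimal share is a compromise between two rules. The share $\theta_0$ balances the prices against the noise levels, and it prevails in Corollary 1 when every nonzero $\eta_i$ is much larger than $\sigma_c^2$. The share $1/2$ prevails when the weak singular directions determine the error, as in Corollaries 2 and 3.

Corollary 3 also answers the question about the ridge: it improves the worst-case exponent from at most $1/2$ to exactly $2/3$. Tuning $\lambda$ to the matrix cannot improve even the constant $3/4$.

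## 5 Conclusion

This paper determined the asymptotic error of noisyCUR, proved that its tuned error curve is asymptotically convex, and identified asymptotically optimal values of $d$, $s$ and $\lambda$. Apart from Theorem 3, the results hold in the limit of large budgets at fixed noise levels and price ratio. It remains open to find the optimal allocation when the budget is a bounded multiple of the rank, where $\mu N$ need not be large.

# Supplementary Material

We use the following standard Gaussian facts; see [10] for the first two.

- The norm of a standard Gaussian vector in $\mathbb R^d$ exceeds $\sqrt d+x$ with probability at most $e^{-x^2/2}$.
- For a standard Gaussian $m'\times d$ matrix with $m'\ge d$, each of the events $\sigma_1>\sqrt{m'}+\sqrt d+x$ and $\sigma_d<\sqrt{m'}-\sqrt d-x$ has probability at most $e^{-x^2/2}$.
- A Gaussian vector $y$ with any mean and covariance satisfies
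$$
(\mathbb E\|y\|^4)^{1/2}\le\sqrt3\,\mathbb E\|y\|^2. \tag{10}
$$
This follows from the scalar case by Minkowski's inequality.

Fix a unit vector $u$ and condition on $A_J$. Projecting $\tilde C$ onto the orthogonal complement of $u$ and the columns of $A_J$ leaves a Gaussian matrix with at least $m-d-1$ rows. Hence, if $2d<m$, with probability at least $1-e^{-x^2/2}$,
$$
\sigma_d(\tilde C)\ge\sigma_d\big((I-uu^T)\tilde C\big)\ge\sigma_c\big(\sqrt{m-d-1}-\sqrt d-x\big). \tag{11}
$$

Let $a$ be a uniformly random column of $A/\sqrt m$, independent of the algorithm's choices. Let $\bar a$ be the corresponding column of $\bar A/\sqrt m$. Then $\|a\|\le1$, $\mathbb Eaa^T=K$, $K_{ii}\le1/m$ and $R=\mathbb E\|a-\bar a\|^2$. With
$$
x_l=\frac{Z^Te_{i_l}}{\sqrt{sp_{i_l}}},\qquad \hat\Sigma=\sum_{l=1}^sx_lx_l^T,\qquad G=(I+\hat\Sigma)^{-1},
$$
and independent noises $\xi_l$ with law $\mathcal N(0,\sigma_e^2/m)$, the output is
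$$
\bar a=ZG\sum_lx_l\,\frac{a_{i_l}+\xi_l}{\sqrt{sp_{i_l}}}. \tag{12}
$$

## A. Proof of Lemma 1

Condition on $a$ and on a value of $\tilde C$ in $\mathcal G$. The samples $\omega_l=(i_l,\xi_l)$ are i.i.d. Since $p_i\ge1/(2m)$, we have $\|x_l\|^2\le\beta$ for some $\beta=C\varepsilon$. Put
$$
\Sigma=\mathbb E\hat\Sigma=Z^TZ,\qquad G_0=(I+\Sigma)^{-1},\qquad \|v\|_+^2=\|v\|^2+\|Zv\|^2.
$$
Then $ZG_0Z^T=T$, $\|\Sigma\|\le s\beta$ and $\|G_0v\|_+\le\|v\|$. The next lemma shows that $G$ obeys the last inequality on average when it is applied to simple statistics of the sample.

**Lemma 4.** *(i) Let $\zeta=\sum_lf(\omega_l)+\sum_{l\ne l'}g(\omega_l,\omega_{l'})$, where $f$ has mean zero and $g$ has mean zero in each argument. Then*
$$
\mathbb E\|G\zeta\|_+^2\le C\big(s\,\mathbb E\|f\|^2+s^2\,\mathbb E\|g\|^2\big).
$$
*(ii) Let $\zeta=\sum_lx_l\gamma(\omega_l)$ for a scalar function $\gamma$. Then $\mathbb E\|G\zeta\|_+^2\le Cs\,\mathbb E\gamma^2$.*

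*Proof.* Add an independent sample $\omega_0$, and define $G'$ and $\zeta'$ from all $s+1$ samples. The Sherman–Morrison formula gives $x_0^TG=(1+x_0^TGx_0)\,x_0^TG'$. Since $\beta\le C$,
$$
\mathbb E\|ZG\zeta\|^2=s\,\mathbb E(x_0^TG\zeta)^2\le Cs\,\mathbb E(x_0^TG'\zeta')^2+Cs\,\mathbb E\|\zeta'-\zeta\|^2.
$$
By exchangeability,
$$
(s+1)\,\mathbb E(x_0^TG'\zeta')^2=\mathbb E\sum_{l=0}^s(x_l^TG'\zeta')^2\le\mathbb E\,\zeta'^TG'\zeta'.
$$
Also $\|G\zeta\|^2\le\zeta^TG\zeta$. It therefore suffices to bound the expectations of $\zeta^TG\zeta$, $\zeta'^TG'\zeta'$ and $s\|\zeta'-\zeta\|^2$.

In (i), use $G,G'\preceq I$. Summands that involve different sets of samples are orthogonal in $L^2$. Thus $\mathbb E\|\zeta\|^2$ and $\mathbb E\|\zeta'\|^2$ are at most $(s+1)\mathbb E\|f\|^2+2s(s+1)\mathbb E\|g\|^2$, and $\mathbb E\|\zeta'-\zeta\|^2\le\mathbb E\|f\|^2+4s\,\mathbb E\|g\|^2$.

In (ii), the matrix $(x_l^TGx_{l'})_{l,l'}$ is at most the identity, so $\zeta^TG\zeta\le\sum_l\gamma(\omega_l)^2$. The same holds for $\zeta'$ and $G'$. Finally, $\|\zeta'-\zeta\|^2\le\beta\gamma(\omega_0)^2$. ∎

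**Linearization.** For mean-zero $f_l=f(\omega_l)$, put
$$
u=G\sum_lf_l,\qquad v_l=G_0f_l,\qquad u_0=\sum_lv_l,\qquad \alpha=s\,\mathbb E\|f\|^2.
$$
Then $\mathbb Eu_0=0$, $\mathbb E\|u_0\|_+^2\le\alpha$ and $u-u_0=-G(\hat\Sigma-\Sigma)u_0$. With $\Delta_l=x_lx_l^T-\Sigma/s$,
$$
(\hat\Sigma-\Sigma)u_0=\sum_{l\ne l'}\Delta_lv_{l'}-\sum_l\frac{\Sigma v_l}s+\sum_lx_l(x_l^Tv_l). \tag{13}
$$
We have $s\,\mathbb E\Delta_l^2\preceq\beta\Sigma$ and $\|\Sigma\|\le s\beta$. By Lemma 4(i), the first two sums contribute at most $C\beta\,\mathbb E\|Zu_0\|^2$ to $\mathbb E\|u-u_0\|_+^2$. By Lemma 4(ii), the third contributes at most $C\beta\alpha$. Hence
$$
\mathbb E\|u-u_0\|_+^2\le C\varepsilon\alpha. \tag{14}
$$
If $\mathbb E[f_l\mid i_l]=0$, the third sum is centered, and Lemma 4(i) bounds its contribution by $C\beta^2\alpha$. In that case
$$
\mathbb E\|u-u_0\|_+^2\le C\varepsilon\,\mathbb E\|Zu_0\|^2+C\varepsilon^2\alpha. \tag{15}
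$$

**The noise.** Take $f_l=x_l\xi_l/\sqrt{sp_{i_l}}$. Then $R_2=\mathbb E\|Zu\|^2$, $\mathbb E\|Zu_0\|^2=\sigma_e^2W$ and $\alpha\le\beta\sigma_e^2$. The second bound in (2) follows from (15).

**The signal.** Put $w=G_0Z^Ta$. Then $a-Zw=Ma$, $w=Z^TMa$ and $\|w\|^2=a^TTMa$. Take
$$
f_l=\frac{x_l\,(Ma)_{i_l}}{\sqrt{sp_{i_l}}}-\frac ws .
$$
This has mean zero, and $\alpha\le\beta\|Ma\|^2$. Without row noise, (12) gives $a-\bar a=Ma-Zu$. By (14), $\mathbb E\|Zu\|^2\le C\varepsilon\|Ma\|^2$. Averaging over $a$ gives the first bound in (2).

For (3), expand the square and use $\mathbb Eu_0=0$, (14) and $\alpha\le\beta$:
$$
\mathbb E\|Ma-Zu\|^2=\|Ma\|^2-2\,\mathbb E\,w^T(u-u_0)+\mathbb E\|Zu\|^2\le\|Ma\|^2+C\varepsilon\|w\|+2\,\mathbb E\|Zu_0\|^2+C\varepsilon^2 .
$$
Here
$$
\mathbb E\|Zu_0\|^2\le\sum_i\frac{\|Te_i\|^2}{sp_i}(Ma)_i^2,\qquad \frac{\|Te_i\|^2}{sp_i}\le\frac{\|Z^Te_i\|^2}{sp_i}\le\beta .
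$$
Write $Ma=M_0a+(M-M_0)a$. Since $M_0$ commutes with $K$, we have $(M_0KM_0)_{ii}\le K_{ii}\le1/m$. The average of the last sum over $a$ is therefore at most $2W+2\beta\operatorname{tr}(K(M-M_0)^2)$. Jensen's inequality for $\|w\|$ completes (3).

**The exceptional event.** A union bound gives $\mathbb P(\mathcal G^c)\le me^{-8d}\le e^{-4d}$. For every $\tilde C$, the matrix with columns $Gx_l$ has norm at most one, and the squared responses in (12) have expected sum at most $1+\sigma_e^2$. Thus $R_1+R_2\le2+C\|Z\|_F^2$.

Since $\mathbb E\|Z\|_F^4\le C/\mu^2$, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $Ce^{-2d}/\mu$ when $\mu\le1$. This is at most $Ce^{-d}\varepsilon^2$, because $\varepsilon^2\ge1/(d^2\mu)$. ∎

## B. Proof of Lemma 2

The columns $z_l$ of $Z$ are independent copies of $z=(a+g)/\sqrt{d\mu}$, where $g$ has law $\mathcal N(0,\kappa I)$. Conditioning on $a$ and using Cauchy–Schwarz and (10) gives
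$$
d\,\mathbb E\big[\|z\|^{2j}zz^T\big]\preceq C\varepsilon^j\Sigma_0\qquad(j=1,2). \tag{16}
$$
Also $\mathbb E\|z\|^2\le C\varepsilon$ and $\|\Sigma_0\|/d\le C\varepsilon$. In this proof put $\Delta_l=z_lz_l^T-\Sigma_0/d$ and $\Delta=\sum_l\Delta_l$, so that $\mathbb E\Delta^2\preceq C\varepsilon\Sigma_0$.

**Proof of (4).** The resolvent identity gives
$$
M-M_0=-M\Delta M_0=-M_0\Delta M_0+M_0\Delta M\Delta M_0 .
$$
Since $0\preceq M\preceq I$ and $M_0\Sigma_0M_0=T_0M_0$, the first two claims follow. The third follows from them and
$$
\mathbb EL=b_0+2\operatorname{tr}\big(KM_0(\mathbb EM-M_0)\big)+\mathbb E\|(M-M_0)K^{1/2}\|_F^2. \tag{17}
$$

**The second-order remainder.** Let $\Xi=M-M_0+M_0\Delta M_0=M\Delta M_0\Delta M_0$. We claim that
$$
\mathbb E\|\Xi v\|^2\le C\varepsilon^2\,v^TT_0M_0v\qquad\text{for every fixed }v. \tag{18}
$$
Put $y=M_0v$ and $v_l=M_0\Delta_ly$. As in (13),
$$
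\Xi v=M\Big[\sum_{l\ne l'}\Delta_lv_{l'}-\sum_l\frac{\Sigma_0v_l}d+\sum_lz_l(z_l^Tv_l)\Big].
$$
By orthogonality, the first two sums have second moment at most
$$
C\varepsilon d\,\mathbb E\,v_1^T\Sigma_0v_1\le C\varepsilon d\,\mathbb E\|\Delta_1y\|^2\le C\varepsilon^2y^T\Sigma_0y.
$$
Since $\|MZ\|\le1$, the third contributes at most $d\,\mathbb E[\|z_1\|^2\|\Delta_1y\|^2]$. This is at most $C\varepsilon^2y^T\Sigma_0y$ by (16), which proves (18).

From now on assume the hypotheses of Theorem 1, and write $b,D$ for $b(\mu),D(\mu)$. Note that $\varepsilon\asymp1/(d\mu)\to0$ and $m\mu\to\infty$.

**The mean of $L$.** By (4), the middle term of (17) is $O(\varepsilon b_0)$. By (18), the square root of the last term is within $C\varepsilon\sqrt\Gamma$ of the square root of
$$
\mathbb E\|M_0\Delta M_0K^{1/2}\|_F^2=\frac{\mathbb E\big[\|M_0(a+g)\|^2\chi\big]}{d\mu}-\frac{\|T_0M_0K^{1/2}\|_F^2}d,\qquad \chi=\frac{\|K^{1/2}M_0(a+g)\|^2}\mu .
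$$
The subtracted term is at most $b_0/d$. We have $\mathbb E\chi=\Gamma$. We also have $\mathbb E[\chi\mid a]\le C$, because $\|KM_0^2\|\le\mu$.

Given $a$, the variable $\|M_0(a+g)\|^2$ has variance $O(1/m)$ and mean
$$
\|M_0a\|^2+\kappa\operatorname{tr}M_0^2=\|M_0a\|^2+\sigma_c^2+O\big(1/(m\mu)\big).
$$
Conditional Cauchy–Schwarz and (10) now give
$$
\mathbb E\big[\|M_0(a+g)\|^2\chi\big]=(\sigma_c^2+o(1))\Gamma+O(b_0).
$$
Hence $\mathbb EL\sim b_0+\sigma_c^2\Gamma/(d\mu)$, and (1) gives the first part of (5).

**The row distribution is nearly uniform.** Almost surely $\tilde C$ has rank $d$. Let $U$ be its polar factor, so that $\ell_i=\|e_i^TU\|^2$ and $\operatorname{tr}(U^T\tilde C)=\|\tilde C\|_\star$. Then
$$
\Big(\max_i\|e_i^TE_c\|\Big)\sum_i\sqrt{\ell_i}\;\ge\;\operatorname{tr}(U^TE_c)\;\ge\;d\,\sigma_d(\tilde C)-\|A_J\|_\star .
$$
With probability tending to one, the maximum is at most $(1+o(1))\sigma_c\sqrt d$, because $\log m=o(d)$. Likewise $\sigma_d(\tilde C)\ge(1-o(1))\sigma_c\sqrt m$, by (11). Splitting off the best rank-$k$ approximation of $A$ gives
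$$
\mathbb E\|A_J\|_\star\le\sqrt{kmd}+d\sqrt{m\tau_k}=o(d\sqrt m).
$$

Put $\pi_i=m\ell_i/d$. These numbers have average one, and the preceding bounds show that the average of $\sqrt{\pi_i}$ tends to one in probability. So the average of $(\sqrt{\pi_i}-1)^2$ tends to zero in probability. Define
$$
\delta_i=\Big|\frac1{mp_i}-1\Big|=\frac{|1-\pi_i|}{1+\pi_i}\le\min\big(1,\,2|1-\sqrt{\pi_i}|\big),\qquad \bar\delta^2=\frac1m\sum_i\delta_i^2 .
$$
By bounded convergence, $\mathbb E\bar\delta^2\to0$.

**The mean of $W$.** Put $T_K=K(K+\mu I)^{-1}$ and $H=E_cE_c^T/\lambda=\sum_lg_lg_l^T/(d\mu)$. We first show that
$$
\mathbb E\|T-T_K-H\|_F^2=o(s\Psi). \tag{19}
$$
Recall that $s\Psi\ge c\,(sb+1/(d\mu^2))$, and write
$$
T-T_K-H=(T_0-T_K-\mathbb EH)+\big(M_0\Delta M_0-(H-\mathbb EH)\big)-\Xi .
$$

- Both $T_0-T_K$ and $\mathbb EH$ have norm at most $\kappa/\mu$. The first term therefore has squared Frobenius norm $O(1/(m\mu^2))$.
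- Write $M_0(a+g)=g+h$, where $h=M_0a-T_0g$. The second term is a centered i.i.d. sum, with second moment at most $\mathbb E\|hg^T+gh^T+hh^T\|_F^2/(d\mu^2)$. By conditional Cauchy–Schwarz and (10), this is at most $C\,\mathbb E\|h\|^2/(d\mu^2)\le C(b+1/(m\mu))/(d\mu^2)$.
- By (18), $\mathbb E\|\Xi\|_F^2\le C\varepsilon^2/\mu$.

Each of these bounds is $o(s\Psi)$, which proves (19).

Since $\mathbb E\operatorname{tr}\big((E_cE_c^T)^2\big)=\sigma_c^4md(m+d+1)$,
$$
\mathbb E\|T_K+H\|_F^2=D+\frac{2\kappa}\mu\operatorname{tr}T_K+\frac{\sigma_c^4(m+d+1)}{md\mu^2}=D+(1+o(1))\frac{\sigma_c^4}{d\mu^2}. \tag{20}
$$
It remains to insert the weights $1/(mp_i)$. We have
$$
\mu\|T_Ke_i\|^2\le\mu(T_K)_{ii}=e_i^TK(I-T_K)e_i\le m^{-1/2}\|K^{1/2}(I-T_K)e_i\|.
$$
By Cauchy–Schwarz, $\sum_i\delta_i\|T_Ke_i\|^2\le\bar\delta\sqrt b/\mu\le C\bar\delta\,s\Psi$. Also
$$
\sum_i\delta_i\|He_i\|^2\le\frac{m\bar\delta}{\lambda^2}\,\|E_c\|^2\max_i\|e_i^TE_c\|^2 .
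$$
By Hölder's inequality and the Gaussian tail bounds, the right side has mean $o(1/(d\mu^2))$.

Thus weighting the squared column norms by $1/(mp_i)$ changes (20) by $o(s\Psi)$. The weights are at most $2$, so (19) allows us to replace $T_K+H$ by $T$ at a further cost $o(s\Psi)$. The resulting quantity is $s\,\mathbb EW$, and the second part of (5) follows. ∎

## C. Proof of Lemma 3

Let $\tilde c_i$ be row $i$ of $\tilde C$, and let $\mathcal H$ be the event $\sigma_d(\tilde C)^2\ge\sigma_c^2m/4$. By (11), $\mathbb P(\mathcal H^c)\le e^{-cm}$. On $\mathcal H$,
$$
p_i\le\frac1{2m}+\frac{2\|\tilde c_i\|^2}{\sigma_c^2md}. \tag{21}
$$

**Proof of (6).** Let $u$ be a unit eigenvector of $K$ with eigenvalue $\eta>0$. We use twice the identity
$$
\min_w\big[(1-y^Tw)^2+\nu\|w\|^2\big]=\big(1+\|y\|^2/\nu\big)^{-1}. \tag{22}
$$

First, $\|u-\tilde Cw\|^2=(1-u^T\tilde Cw)^2+\|(I-uu^T)\tilde Cw\|^2$, and $\mathbb E\|\tilde C^Tu\|^2=md\eta+d\sigma_c^2$. By (11), (22) and Jensen's inequality,
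$$
\mathbb E\|(I-P)u\|^2\ge\frac1{1+Cd\eta+4d/m}-e^{-cm}\ge\frac{1-o(1)}{1+Cd\eta}.
$$
The output lies in the span of $\tilde C$. Multiplying by $\eta$ and summing over an orthonormal eigenbasis therefore gives $R\ge(1-o(1))F(c_0/d)$.

Second, write $v_I=(v_{i_1},\dots,v_{i_s})$ for $v\in\mathbb R^m$. Given $\tilde C$ and the row indices, we have $u^T\bar a=\psi^T(a_I+\xi)$ for a fixed vector $\psi$. Since $K\succeq\eta uu^T$, the conditional mean of $(u^Ta-u^T\bar a)^2$ is at least
$$
\eta(1-\psi^Tu_I)^2+\frac{\sigma_e^2}m\|\psi\|^2\ge\frac{\eta}{1+m\eta\|u_I\|^2/\sigma_e^2}.
$$
By (21), $\mathbb E[1_{\mathcal H}\|u_I\|^2]\le Cs/m$. Jensen's inequality and summation over the eigenbasis give $R\ge(1-o(1))F(c_0/s)$, as before. Together the two bounds prove (6).

**Proof of (7).** By Markov's inequality, with probability at least $1/2$ both $\mathcal H$ and $\sum_i\|\tilde c_i\|^4\le Cmd^2$ hold. Condition on such a $\tilde C$. It suffices to prove the bound for $R_2$. We may assume $\lambda>0$: there are finitely many choices of row indices, and for each of them the estimator converges as $\lambda\downarrow0$.

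The conditioning and (21) give
$$
Z^TZ\succeq\frac c{d\mu}I,\qquad \operatorname{tr}(Z^TZ)\le\frac C\mu,\qquad \mathbb E\|Z^Te_{i_1}\|^2\le\frac C{m\mu},\qquad s\,\mathbb E\|x_1\|^4\le\frac C{s\mu^2}.
$$
By (12),
$$
R_2=\frac{\sigma_e^2}m\,\mathbb E\sum_l\frac{\|ZGx_l\|^2}{sp_{i_l}}\ge\frac c{md\mu}\,\mathbb E\sum_l\frac{\|Gx_l\|^2}{sp_{i_l}} .
$$
Let $\varphi=\operatorname{tr}(G\hat\Sigma)=\sum_lx_l^TGx_l$. By Cauchy–Schwarz,
$$
(\mathbb E\varphi)^2\le\Big(\mathbb E\sum_l\|Z^Te_{i_l}\|^2\Big)\Big(\mathbb E\sum_l\frac{\|Gx_l\|^2}{sp_{i_l}}\Big)\le C\,ds\,R_2. \tag{23}
$$

Let $Q$ project onto eigenvectors for the $\lceil d/2\rceil$ smallest eigenvalues of $Z^TZ$. These eigenvalues are all of order $1/(d\mu)$. For $\hat\Sigma_Q=Q\hat\Sigma Q$ we obtain
$$
\mathbb E\operatorname{tr}\hat\Sigma_Q\asymp\frac1\mu,\qquad \mathbb E\operatorname{tr}\hat\Sigma_Q^2\le\|QZ^TZQ\|_F^2+s\,\mathbb E\|x_1\|^4\le\frac C{t\mu^2}.
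$$
Eigenvalue interlacing gives $\varphi\ge\operatorname{tr}\big(\hat\Sigma_Q(I+\hat\Sigma_Q)^{-1}\big)$. Another application of Cauchy–Schwarz yields
$$
\mathbb E\varphi\ge\frac{(\mathbb E\operatorname{tr}\hat\Sigma_Q)^2}{\mathbb E\operatorname{tr}(\hat\Sigma_Q+\hat\Sigma_Q^2)}\ge\frac c{\mu+1/t}.
$$
Substituting this in (23) proves (7). ∎
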